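\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avu}{\overline{\operatorname{av}}\,}
\newcommand{\avl}{\underline{\operatorname{av}}\,}
\allowdisplaybreaks

\title{\LARGE \bf One Iteration of Moving Horizon Estimation Predicts Linear Constrained Systems within a Constant Factor of Optimal under Symmetric Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The case for moving horizon estimation (MHE) rests on accuracy. Yet the guarantees for MHE with early termination mostly concern stability, which a linear observer provides more cheaply. We show that one iteration per time step gives the best possible prediction accuracy up to a constant. The setting is a linear, possibly time-varying system with convex constraints under causal feedback. Each scalar measurement has symmetric log-concave noise, and the disturbances have independent, log-concave, sub-Gaussian components. We add a proximal term to the MHE cost and apply warm-started dual ascent. For every horizon and iteration number, a weighted mean-square error of the one-step output prediction is at most a constant times that of the optimal nonlinear filter. The constant is large, but depends only on an entropy parameter of the disturbances. For detectable time-invariant single-output systems with full-rank disturbances, the weights drop out. Under a sufficient-ascent condition, the state error is then also optimal up to a system-dependent constant, as is the regulation error with an exponentially input-to-state stable controller. For uniform sensor noise and spectral radius one, these errors are polynomially smaller than those of any linear design as the disturbances vanish.
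\end{abstract}

\section{Introduction}

MHE estimates the state by fitting a constrained trajectory to recent measurements \cite{book}. It is used because constraints and noise models can make it more accurate than Kalman filtering, as simulations have long indicated \cite{haseltine}. The price is an optimization problem at every time step.

Much is known about stopping this optimization early. An auxiliary observer yields robust stability for any iteration number in \cite{schiller1,schiller2}, and stability with a regret bound on the cost in the proximity MHE of \cite{gharbi}. Schemes with few descent steps or inexact solutions are analyzed in \cite{wynn,gaggero,alessandri}. Yang, Manzie and Pu \cite{yang} place a warm-started MHE with a fixed iteration number in feedback with a linear constrained system, without an observer. Their small-gain conditions for input-to-state stability (ISS) call for 652 iterations per step in a four-state example. None of these results says how much of the attainable accuracy survives early termination.

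Accuracy under non-Gaussian noise has been studied for other estimators. Score-corrected Kalman filters \cite{masreliez,goggin} are designed for smooth noise densities. For a scalar system, \cite{banerjee} proves that their error ratio to the optimal filter tends to one over a range of scalings. That ratio is sharper than ours, but the density must be positive everywhere, which excludes noise constraints. Densities with a hard edge permit faster rates in static regression \cite{yi} and in boundary recovery \cite{reiss}. Dead zones are used to reduce the noise sensitivity of observers in \cite{astolfi}.

We start from the setting of \cite{yang} and ask how many iterations are needed to compete with the optimal nonlinear filter. Under Assumptions \ref{a:con}--\ref{a:solver} below, which include symmetric log-concave sensor noise, one iteration suffices up to a constant factor in a weighted output prediction error (Theorem \ref{t:main}). The factor does not depend on the system, its dimension, the constraints, the sensor noise, the feedback law, the horizon or the iteration number. Theorem \ref{t:lti} treats the state and regulation errors of time-invariant single-output systems, and Section \ref{s:case} quantifies the gain over linear designs. These guarantees hold in mean square and do not replace a worst-case ISS estimate.

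The analysis compares the progress of the dual function with the cost of one feasible trajectory, as in the primal-dual view of online learning \cite{shalev}. Our feasible trajectory is the posterior mean. Its cost is bounded by mutual information, through the change of measure used in \cite{russo}, and the dual progress is shown to exceed that information. The matching lower bound rests on the entropy inequality of Zamir and Feder \cite{zamir}.

\vspace{4pt}
\noindent\textbf{Notations:}
Let $\|x\|_P^2:=x^\top Px$, $a_+:=\max(a,0)$ and $\mathbf y_{[0,t]}:=(y_0,\dots,y_t)$. The identity matrix is $\mathbf I$, and $\varphi^*$ is the convex conjugate of $\varphi$. Differential entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$, with natural logarithms. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the parameter $\theta$ of Assumption \ref{a:w}, and $a\asymp b$ if also $b\lesssim a$. The upper and lower limits of $T^{-1}\sum_{t<T}a_t$ are $\avu a_t$ and $\avl a_t$.

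\section{System and MHE Formulation}

\subsection{Dynamic System with Causal Feedback}

Consider
\begin{equation}\label{sys}
\begin{aligned}
x_{t+1}&=A_tx_t+B_tu_t+G_tw_t,\quad x_0=\bar x_0+G_{-1}w_{-1},\\
y_t&=C_tx_t+v_t,
\end{aligned}
\end{equation}
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R$ and $C_t\neq0$. The matrices $G_{-1}$ and $[A_t\;G_t]$ have full row rank. The input $u_t$ is any Borel function of $\mathbf y_{[0,t]}$. An \emph{estimator} is a sequence of Borel functions $\hat x_t$ of $\mathbf y_{[0,t-1]}$, and its error is $e_t:=\hat x_t-x_t$. Several sensors with independent noises can be read one at a time, by inserting steps with $A_t=\mathbf I$, $B_t=0$ and $G_t=0$.

\begin{assumption}\label{a:con}
The sets $\mathcal X_t$ and $\mathcal W_t$ are closed and convex, possibly the whole space, and $x_t\in\mathcal X_t$, $w_t\in\mathcal W_t$ almost surely.
\end{assumption}

\begin{assumption}\label{a:w}
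The noises $v_0,v_1,\dots$ and the scalar components of $w_{-1},w_0,\dots$ are independent. There is $\theta\in(0,1]$ such that each component $\omega$ has a log-concave density and
\[
\E e^{a\omega}\le e^{a^2/2}\quad\forall a\in\mathbb R,\qquad H(\omega)\ge\tfrac12\log(2\pi e\theta).
\]
\end{assumption}

Each component then has mean zero and variance in $[\theta,1]$. A standard Gaussian has $\theta=1$, and the uniform law on $[-\sqrt3,\sqrt3]$ has $\theta=6/(\pi e)$.

\begin{assumption}\label{a:v}
The noise $v_t$ has variance one and density $f=e^{-U}$, where $U:\mathbb R\to(-\infty,\infty]$ is even, convex and lower semicontinuous.
\end{assumption}

Unit variance only fixes the unit of $y_t$. A noise constraint corresponds to $U=\infty$ outside an interval. The function $U$ may vary with $t$. We omit this index from $U$ and from the functions derived from it.

\subsection{The MHE Problem}

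For $\tau>0$, define the Moreau envelope $U_\tau$ and the function $\iota$ by
\begin{equation}\label{iota}
\begin{aligned}
U_\tau(y)&:=\min_d\Big\{U(y-d)+\frac{d^2}{2\tau^2}\Big\},\\
\iota(\tau)&:=\log\int e^{-U_\tau(y)}\,dy .
\end{aligned}
\end{equation}
Roughly, $\iota(\tau)$ is the information that one measurement carries about a quantity known to accuracy $\tau$. It equals $\frac12\log(1+\tau^2)$ for Gaussian noise and $\log(1+\tau\sqrt{\pi/6})$ for uniform noise. We convert it into an effective noise variance,
\begin{equation}\label{R}
R(s):=\frac{64s^2}{\iota(\sqrt8\,s)}\ \ (s\le1),\qquad R(s):=R(1)\ \ (s>1).
\end{equation}
Starting from $\Sigma_0:=G_{-1}G_{-1}^\top$, compute offline
\begin{equation}\label{ric}
\begin{aligned}
&s_t:=(C_t\Sigma_tC_t^\top)^{1/2},\quad r_t:=R(s_t),\quad P_t:=\Sigma_t^{-1},\\
&\Sigma_{t+1}:=A_t(P_t+C_t^\top C_t/r_t)^{-1}A_t^\top+G_tG_t^\top .
\end{aligned}
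\end{equation}
Let $\tau_t:=\sqrt8\,s_t$. We call step $t$ \emph{fine} if $s_t\le1$ and \emph{coarse} otherwise. At a fine step, let $b_t$ be the least $b\ge0$ with $U_{\tau_t}'(b)=1/r_t$. Its existence is shown in Lemma \ref{l:gain}. At a coarse step, let $b_t:=0$.

When $y_t$ arrives, we form the innovation $\nu_t$ and a proximal center $\tilde y_t$, which is never changed afterwards:
\begin{equation}\label{center}
\begin{aligned}
&\nu_t:=y_t-C_t\hat x_t,\qquad \tilde y_t:=C_t\hat x_t+z_t(\nu_t),\\
&z_t(\nu):=\operatorname{sign}(\nu)\,(|\nu|-b_t)_+ .
\end{aligned}
\end{equation}
The stage cost is
\begin{equation}\label{stage}
L_i(x,w):=\|w\|^2+8U(y_i-C_ix)+\frac{|C_ix-\tilde y_i|^2}{r_i}.
\end{equation}
With horizon $M\ge1$ and $j:=(t-M)_+$, the MHE problem $\mathbb P_t$ is
\begin{equation}\label{mhe}
\begin{aligned}
\min_{x',w'}\ \ &\|x'_j-x_j^{\mathrm{prior}}\|_{P_j}^2+\sum_{i=j}^{t-1}L_i(x_i',w_i')\\
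\text{s.t.}\ \ &x'_{i+1}=A_ix'_i+B_iu_i+G_iw'_i,\\
&w_i'\in\mathcal W_i,\quad x_{i+1}'\in\mathcal X_{i+1},\quad j\le i<t .
\end{aligned}
\end{equation}

\subsection{Sub-Optimal Solution by Dual Ascent}

Let $\varphi_i(v,w,x):=8U(v)$ on $\mathbb R\times\mathcal W_i\times\mathcal X_{i+1}$, and $\varphi_i:=\infty$ elsewhere. Write $x^+:=A_ix+B_iu_i+G_iw$. For a multiplier $\lambda\in\operatorname{dom}\varphi_i^*$, define
\begin{align*}
\ell_i(x,w,\lambda):={}&\|w\|^2+|C_ix-\tilde y_i|^2/r_i\\
&+\langle\lambda,(y_i-C_ix,w,x^+)\rangle-\varphi_i^*(\lambda).
\end{align*}
Then $\ell_i\le L_i$ at feasible points.

For fixed $\xi$ and $\lambda$, the function $\|x-\xi\|_{P_i}^2+\ell_i(x,w,\lambda)$ is quadratic in $(x,w)$, with matrix $\operatorname{blkdiag}(P_i+C_i^\top C_i/r_i,\mathbf I)$. Let $\Delta_i(\xi,\lambda)$ be its minimum, and let $\Gamma_i(\xi,\lambda)$ be the value of $x^+$ at the minimizer. The map $\Gamma_i$ is affine. By \eqref{ric}, minimizing over the pairs $(x,w)$ with a given $x^+$ yields
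\begin{multline}\label{elim}
\min\big\{\|x-\xi\|_{P_i}^2+\ell_i(x,w,\lambda)\big\}\\
=\Delta_i(\xi,\lambda)+\|x^+-\Gamma_i(\xi,\lambda)\|_{P_{i+1}}^2 .
\end{multline}
Given $\bm\lambda=(\lambda_j,\dots,\lambda_{t-1})$, set $\xi_j:=x_j^{\mathrm{prior}}$ and $\xi_{i+1}:=\Gamma_i(\xi_i,\lambda_i)$. By \eqref{elim}, the dual function of $\mathbb P_t$ is
\[
D_t(\bm\lambda)=\sum_{i=j}^{t-1}\Delta_i(\xi_i,\lambda_i),
\]
and the trajectory that minimizes the Lagrangian ends at $\xi_t(\bm\lambda)$.

The first iterate $\bm\lambda^1$ is specified in Alg. \ref{alg}. The remaining $K-1$ iterations may come from any method with the following property.

\begin{assumption}\label{a:solver}
There is $\kappa\ge0$ such that, for all $t$, the final iterate $\bm\lambda^K$ is a Borel function of the data and satisfies
\[
D_t(\bm\lambda^K)\ge D_t(\bm\lambda^1)+\kappa\|\xi_t(\bm\lambda^K)-\xi_t(\bm\lambda^1)\|_{P_t}^2 .
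\]
\end{assumption}

Theorem \ref{t:main} only needs $\kappa=0$, that is, a dual value that does not decrease. The value $\kappa=1$ is easy to obtain. The Lagrangian is concave in $\bm\lambda$ and is at least $D_t(\bm\lambda)+\|x_t'-\xi_t(\bm\lambda)\|_{P_t}^2$. Hence, for $p\in[0,1]$,
\begin{multline*}
D_t(p\bm\lambda+(1-p)\bm\lambda^1)\ge pD_t(\bm\lambda)+(1-p)D_t(\bm\lambda^1)\\
+p(1-p)\|\xi_t(\bm\lambda)-\xi_t(\bm\lambda^1)\|_{P_t}^2 .
\end{multline*}
Taking $p=1/2$ shows that $\kappa=1$ holds for any monotone method whose output is averaged with $\bm\lambda^1$. Letting $p\to1$ shows that it holds for a dual maximizer. The exact solution of \eqref{mhe} is therefore covered whenever it has Lagrange multipliers.

\section{Accuracy of Sub-Optimal MHE in Feedback}

We first state the scheme and analyze a single measurement. We then bound the error of the scheme from above and the error of every estimator from below. Propositions \ref{p:dual}--\ref{p:lower} and Theorem \ref{t:lti} are proved in the Appendix.

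\subsection{The Sub-Optimal MHE Scheme}

\begin{algorithm}[t]
\textbf{Require:} $K\ge1$, $M\ge1$, $\hat x_0=x_0^{\mathrm{prior}}=\bar x_0$;\\
\textbf{For} $t=0,1,2,\dots$ \textbf{Do}\\
1. Measure $y_t$, apply $u_t$, and form $\tilde y_t$ by \eqref{center};\\
2. If $t\ge M$, set $x^{\mathrm{prior}}_{t-M+1}\leftarrow\Gamma_{t-M}(x^{\mathrm{prior}}_{t-M},\lambda_{t-M})$ and discard $\lambda_{t-M}$;\\
3. First iteration: obtain $\bm\lambda^1$ by appending $\lambda_t=(\mu,0,0)$ to the stored multipliers, where $\mu$ maximizes $\Delta_t(\hat x_t,(\mu,0,0))$;\\
4. Run $K-1$ further iterations on $D_{t+1}$, store $\bm\lambda^K$, and set $\hat x_{t+1}\leftarrow\xi_{t+1}(\bm\lambda^K)$;\\
\textbf{End}
\caption{Proximal MHE with $K$ Dual Iterations}\label{alg}
\end{algorithm}

Step 3 of Alg. \ref{alg} is one step of dual coordinate ascent. By Fenchel duality its maximum is attained, and it equals $\delta_t(\nu_t)$, where
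\begin{equation}\label{delta}
\delta_t(\nu):=\min_d\Big\{\frac{d^2}{s_t^2}+\frac{(d-z_t(\nu))^2}{r_t}+8U(\nu-d)\Big\}.
\end{equation}
With $d_t$ the minimizer for $\nu=\nu_t$, the estimate obeys
\begin{equation}\label{update}
\hat x_{t+1}=A_t\big(\hat x_t+\Sigma_tC_t^\top d_t/s_t^2\big)+B_tu_t+\eta_t,
\end{equation}
where $\eta_t:=\xi_{t+1}(\bm\lambda^K)-\xi_{t+1}(\bm\lambda^1)$. For $K=1$ we have $\eta_t=0$, and \eqref{update} takes one scalar convex minimization and a few matrix-vector products. As with other dual methods, the iterates need not be primal feasible.

\subsection{Information in One Measurement}

In this subsection we drop the time index and write $g:=e^{-U_\tau}$ and $Z:=e^{\iota}$. We use the following standard properties of the Moreau envelope. The function $U_\tau$ is even and convex, $U_\tau'$ is $\tau^{-2}$-Lipschitz, and $\partial_\tau U_\tau=-\tau(U_\tau')^2$. The minimizer in \eqref{iota} is $d=\tau^2U_\tau'(y)$, and $y-d$ is nondecreasing in $y$. Clearly $f\le g\le f(0)$. An even log-concave density with variance one satisfies $1/12\le f(0)^2\le1/2$ \cite{hensley}. Since $H(v)=\E U(v)$, it follows that
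\begin{equation}\label{Hv}
\tfrac12\log2\le U(0)\le H(v)\le\tfrac12\log(2\pi e).
\end{equation}

\begin{lemma}\label{l:iota}
Suppose Assumption \ref{a:v} holds.

(i) $\iota$ is nondecreasing and $\iota(\sqrt u)$ is concave in $u$. Moreover, $\iota(q\tau)\le q^2\iota(\tau)$ for $q\ge1$, and $\iota(q\tau)\le q(Z(\tau)-1)$ for $q\le1$.

(ii) $\max\{1,\tau\sqrt{\pi/6}\}\le Z(\tau)\le1+\tau\sqrt\pi$.

(iii) The number $\mathcal F:=\int(U_\tau')^2g=\int U_\tau''g$ satisfies $\iota/\tau^2\le\mathcal F\le2Z\iota/\tau^2$.

Consequently, $R$ is positive, continuous and nondecreasing, $R(s)/s^2$ is nonincreasing, $35\le R(1)\le90$, and $\iota(\tau)\le2$ for $\tau\le\sqrt8$.
\end{lemma}

\begin{proof}
The function $g$ is nondecreasing in $\tau$, and it dominates both $f$ and $f(0)e^{-y^2/(2\tau^2)}$. This gives monotonicity and the lower bound in (ii). For $0<c<f(0)$, the set $\{g>c\}$ is a symmetric interval with right endpoint
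\[
\sup\{v+\tau d:\ f(v)e^{-d^2/2}>c\}.
\]
This endpoint is convex in $\tau\ge0$, and is at most
\[
\sup\{v:f(v)>c\}+\tau\sup\{d:f(0)e^{-d^2/2}>c\}.
\]
Integrating over $c$ shows that $Z$ is convex with $Z(0)=1$, and that $Z\le1+\tau f(0)\sqrt{2\pi}$. This proves (ii) and the bound for $q\le1$.

The function $U(y-d)+d^2/(2u)$ is jointly convex in $(y,d,u)$, so $U_{\sqrt u}(y)$ is convex in $(y,u)$. Marginals of log-concave functions are log-concave \cite{prekopa}. Thus $\iota(\sqrt u)$ is concave. As it is nonnegative, the bound for $q\ge1$ follows.

Since $g$ has exponential tails and $|U_\tau'(y)|\le|y|/\tau^2$, we may integrate by parts and differentiate under the integral. This gives the two forms of $\mathcal F$ and $Z'=\tau\mathcal F$. Convexity of $Z$ gives $Z'\ge(Z-1)/\tau\ge\iota/\tau$. Concavity of $\iota(\sqrt u)$ gives $Z'/(2\tau Z)\le\iota/\tau^2$. This proves (iii). The final claims follow from (i) and from $0.716\le\iota(\sqrt8)\le1.8$.
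\end{proof}

Let
\[
\Phi_\tau(h):=\E\big[U_\tau(v+h)-U(v)\big],\qquad h\in\mathbb R .
\]
Gibbs' inequality with the density $g/Z$ shows that, for any square-integrable $h$ independent of $v$,
\begin{equation}\label{gibbs}
H(v+h)-H(v)\le\E\,\Phi_\tau(h)+\iota(\tau).
\end{equation}
In particular, $\Phi_\tau(0)\ge-\iota(\tau)$.

\begin{lemma}\label{l:info}
Suppose Assumption \ref{a:v} holds. If $h$ is independent of $v$ and has a log-concave density with variance $\tau^2$, then
\begin{align*}
H(v+h)-H(v)&\le\tfrac12\log\big(\pi e(1+\tau^2)\big),\\
H(v+h)-H(v)&\lesssim\iota(\tau).
\end{align*}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{Hv}, because Gaussians maximize entropy for a given variance. By Lemma \ref{l:iota}, it implies the second bound for $\tau>1$.

Let $\tau\le1$. For a fixed number $h$, put $f_h:=f(\cdot-h)$. We have $\|\sqrt f-\sqrt g\|_2^2\le\int(g-f)=Z-1$ and $\|(\sqrt g)'\|_2^2=\mathcal F/4$. Therefore
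\[
\|\sqrt{f_h}-\sqrt g\|_2^2\le2(Z-1)+h^2\mathcal F/2\lesssim\iota\,(1+h^2/\tau^2).
\]
Choosing $d=h$ in \eqref{iota} gives $f_h/g\le e^{h^2/(2\tau^2)}$. We now use the usual comparison of relative entropy with Hellinger distance,
\[
x\log x-x+1\lesssim(1+(\log x)_+)(\sqrt x-1)^2,\qquad x\ge0.
\]
Apply it to $x=f_h/g$ and integrate against $g$. Since $\int g\ge1$,
\[
\Phi_\tau(h)=\int f_h\log\frac{f_h}{g}\lesssim\iota\,(1+h^2/\tau^2)^2 .
\]
The random variable $h$ may be centered, and log-concavity then gives $\E h^4\lesssim\tau^4$ \cite{lovasz}. The claim follows from \eqref{gibbs}.
\end{proof}

The next lemma compares the gain of the first iteration with the stage cost of the true output. At a fine step, the difference covers four times the bound \eqref{gibbs} and a multiple of the squared prediction error, up to a term of order $\iota$.

\begin{lemma}\label{l:gain}
Suppose Assumption \ref{a:v} holds. Then $b$ is well defined. Fix $h\in\mathbb R$, and let $\nu:=v+h$ and
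\[
\mathcal G(h):=\E\big[\delta(\nu)-8U(v)-(h-z(\nu))^2/r\big].
\]
With $\tau=\sqrt8\,s$ and $\iota=\iota(\tau)$,
\begin{align}
\mathcal G(h)&\ge4\big(\Phi_\tau(h)+\iota\big)+\frac{h^2}{2r}-11\iota&&\text{if }s\le1,\label{gfine}\\
\mathcal G(h)&\ge\frac{h^2}{r+s^2}-9&&\text{if }s>1.\label{gcoarse}
\end{align}
In both cases, the minimizer in \eqref{delta} satisfies $\E d^2\lesssim s^2+h^2$.
\end{lemma}

\begin{proof}
By symmetry we may take $h\ge0$. In Steps 1--3 we assume $s\le1$, so that $1/r=\iota/(8\tau^2)$.

\emph{Step 1: curvature of $\Phi_\tau$.} Let $\bar f(y):=f(y_+)$, which is nonincreasing, and let $y_1:=\inf\{y:U_\tau'(y)\ge1/\tau\}$. For $0\le y<y_1$, the minimizer in \eqref{iota} lies in $[0,\min(y,\tau)]$, so $g(y)\le\bar f(y-\tau)$. If $y_1$ is finite, then $g(y)\le\bar f(y_1-\tau)e^{-\tau^2U_\tau'(y)^2/2}$ for $y\ge y_1$. Substituting $p=U_\tau'(y)$ gives
\begin{align*}
\int_{y_1}^\infty U_\tau''g&\le\bar f(y_1-\tau)\int_{1/\tau}^\infty e^{-\tau^2p^2/2}dp\le\frac{\bar f(y_1-\tau)}{\tau}\\
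&\le\int_0^{y_1}U_\tau''(y)\bar f(y-\tau)\,dy .
\end{align*}
Since $\int_0^\infty U_\tau''g=\mathcal F/2$, Lemma \ref{l:iota}(iii) yields
\begin{equation}\label{curv}
\int_0^\infty U_\tau''(y)\bar f(y-\tau)\,dy\ge\frac{\mathcal F}{4}\ge\frac2r .
\end{equation}
As $\bar f\le1$, the continuous function $U_\tau'$ reaches $1/r$, so $b$ exists. The interval $[0,b]$ contributes at most $1/r$ to \eqref{curv}. For $\tau\le u\le b\le y$ we have $f(y-u)\ge\bar f(y-\tau)$. Hence
\[
\Phi_\tau''(u)=\int U_\tau''(y)f(y-u)\,dy\ge\frac1r,\qquad\tau\le u\le b .
\]
The function $\Phi_\tau$ is even and convex. With $x:=(h-b)_+$, Taylor's formula gives
\begin{align}
\Phi_\tau(h)&\ge-\iota+\frac1r\Big(\int_0^{\min(h,b)}(h-u)\,du-\tau h\Big)\nonumber\\
&=-\iota+\frac{h^2-x^2}{2r}-\frac{\tau h}{r}.\label{phi}
\end{align}

\emph{Step 2: the dead zone.} For $y\ge b$, convexity gives $f(y)\le g(y)\le f(0)e^{-(y-b)/r}$. Thus $\E z(v)^2\le\min(1,3r^3)\le2r$. The function $z$ is odd, nondecreasing and 1-Lipschitz, and $z(\nu)\ge\nu-b$. Therefore
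\begin{equation}\label{dz}
\E z(\nu)\ge x,\qquad\E z(\nu)^2\le4r+2h^2 .
\end{equation}

\emph{Step 3: proof of \eqref{gfine}.} Split the objective in \eqref{delta} into
\begin{equation}\label{split}
\frac{d^2}{2s^2}+8U(\nu-d)\quad\text{and}\quad\frac{d^2}{2s^2}+\frac{(d-z(\nu))^2}{r}.
\end{equation}
Let $\varepsilon:=2s^2/r=\iota/32\le1/16$. Minimizing the two parts separately gives
\[
\delta(\nu)\ge8U_\tau(\nu)+(1-\varepsilon)z(\nu)^2/r .
\]
By \eqref{dz} and $hx\ge x^2$,
\[
\mathcal G(h)\ge8\Phi_\tau(h)+\frac{2x^2-h^2}{r}-\frac{h^2}{8r}-\frac\iota8 .
\]
Bound half of the term $8\Phi_\tau(h)$ by \eqref{phi}. The terms in $x^2$ cancel, leaving
\[
\mathcal G(h)-4(\Phi_\tau(h)+\iota)\ge\frac{7h^2}{8r}-\frac{4\tau h}{r}-8\iota-\frac\iota8 .
\]
Now \eqref{gfine} follows from $4\tau h/r\le h^2/(4r)+2\iota$.

\emph{Step 4: proof of \eqref{gcoarse}.} For $s>1$ we have $z(\nu)=\nu$. Hence $\delta(\nu)\ge8U(0)+\nu^2/(r+s^2)$ and $(h-z(\nu))^2=v^2$. The claim follows from \eqref{Hv}, since $4\log(\pi e)+1/35<9$.

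\emph{Step 5: the minimizer.} It lies between the minimizers of the two convex functions in \eqref{split}, which are $d'=\tau^2U_\tau'(\nu)$ and $d''=2s^2z(\nu)/(r+2s^2)$. Both are at most $|\nu|$ in modulus, which settles the case $s>1$. For $s\le1$, the inequality $f\le g$ gives $\E d'^2\le2h^2+2\tau^4\mathcal F$, and \eqref{dz} gives $\E d''^2\le\varepsilon^2(4r+2h^2)$. Both bounds are $\lesssim s^2+h^2$.
\end{proof}

\subsection{Upper Bound for the Sub-Optimal MHE}

The gains of the first iterations add up over all time, although the window forgets old multipliers.

\begin{proposition}\label{p:dual}
Suppose Assumptions \ref{a:v} and \ref{a:solver} hold. Let $(x',w')$ satisfy the constraints of \eqref{mhe} for $0\le i<T$. Then Alg. \ref{alg} satisfies
\begin{multline}\label{dual}
\|x_T'-\hat x_T\|_{P_T}^2+\sum_{t<T}\big(\delta_t(\nu_t)+\kappa\|\eta_t\|_{P_{t+1}}^2\big)\\
\le\|x_0'-\bar x_0\|_{P_0}^2+\sum_{t<T}L_t(x_t',w_t').
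\end{multline}
\end{proposition}

The true trajectory is a poor choice in \eqref{dual}, because its cost grows with the number of disturbance components. The cost of the posterior mean grows only with the information received. Let $\mathbf w:=(w_{-1},\dots,w_{T-1})$ and
\[
\bar{\mathbf w}:=\E[\mathbf w\,|\,\mathbf y_{[0,T-1]}],\qquad I_t:=H(y_t|\mathbf y_{[0,t-1]})-H(v_t).
\]

\begin{proposition}\label{p:mean}
Suppose Assumptions \ref{a:w} and \ref{a:v} hold, and let $N$ be the number of coarse steps $t<T$. Then
\[
\E\|\bar{\mathbf w}\|^2\le4\sum_{t<T,\ t\text{ fine}}I_t+2N\log(2/\theta).
\]
\end{proposition}

We measure an estimator by $J_T$ and compare it with the deterministic quantity $\Theta_T$:
\[
J_T:=\sum_{t<T}\frac{\E|C_te_t|^2}{r_t+s_t^2},\qquad\Theta_T:=\sum_{t<T}\frac{s_t^2}{r_t+s_t^2}.
\]
The weights come from \eqref{ric} and depend only on the model.

\begin{proposition}\label{p:upper}
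Suppose Assumptions \ref{a:con}--\ref{a:solver} hold. Then the errors of Alg. \ref{alg} are square integrable, and
\[
J_T+\kappa\sum_{t<T}\E\|\eta_t\|_{P_{t+1}}^2\lesssim\Theta_T .
\]
\end{proposition}

\subsection{Lower Bound for Every Estimator}

Let $J_T^\star$ be the minimum of $J_T$ over all estimators. It is attained by the optimal nonlinear filter $\hat x_t=\E[x_t|\mathbf y_{[0,t-1]}]$.

\begin{proposition}\label{p:lower}
Suppose Assumptions \ref{a:w} and \ref{a:v} hold. Then $J_T^\star\gtrsim\Theta_T$ under every feedback law.
\end{proposition}

\subsection{Optimality of the Estimator and of the Closed Loop}

Propositions \ref{p:upper} and \ref{p:lower} together give the main result.

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:con}--\ref{a:solver} hold. There are constants $c,c'>0$, depending only on $\theta$, such that for all $K\ge1$, $M\ge1$ and $T\ge1$, Alg. \ref{alg} satisfies
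\[
c\,\Theta_T\le J_T^\star\le J_T\le c'\,\Theta_T .
\]
In particular, $J_T\le(c'/c)J_T^\star$ with one iteration per time step.
\end{theorem}

For the closed loop we use an exponential form of the ISS assumption of \cite{yang}. We require constants $c_\pi>0$ and $\beta\in(0,1)$ such that, along the trajectories generated by $u_t=\pi(\hat x_t)$,
\begin{equation}\label{iss}
\|x_t\|\le c_\pi\beta^t\|x_0\|+c_\pi\sum_{i<t}\beta^{t-1-i}\big(\|e_i\|+\|Gw_i\|\big).
\end{equation}
Every stabilizing linear feedback has this property. For a constrained controller it must be checked on the region that the trajectories visit.

\begin{theorem}\label{t:lti}
Suppose Assumptions \ref{a:con}--\ref{a:solver} hold, $A,B,C,G,U$ are constant for $t\ge0$, $(A,C)$ is detectable and $W:=GG^\top\succ0$. Then $s_t$ converges to some $s_*>0$. Let $\mathcal E:=s_*^2+\operatorname{tr}W$.

(i) Every estimator has $\avl\E|Ce_t|^2\gtrsim s_*^2$, and Alg. \ref{alg} has $\avu\E|Ce_t|^2\lesssim s_*^2$.

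(ii) Every estimator has $\avl\E\|e_t\|^2\ge c_1\mathcal E$. If $\kappa>0$, then Alg. \ref{alg} has $\avu\E\|e_t\|^2\le c_2\mathcal E$.

(iii) Every feedback law has $\avl\E\|x_t\|^2\ge c_1\mathcal E$. If $\kappa>0$, then Alg. \ref{alg} with a controller satisfying \eqref{iss} has $\avu\E\|x_t\|^2\le c_3\mathcal E$.

The positive constants $c_1,c_2$ depend only on $A,C,\theta,\kappa$, and $c_3$ depends in addition on $c_\pi,\beta$.
\end{theorem}

\begin{remark}
We have not optimized the constants, and those produced by the proofs are large. The theorems determine how the attainable error scales. Longer horizons and more iterations may improve the constant, but cannot improve the order of these error measures.
\end{remark}

\section{Case Study: Hard Noise Bounds}\label{s:case}

We now compute the order of $s_*$ for small disturbances and compare it with the Kalman filter. Let $s_{\mathrm{KF}}^2$ be the steady-state variance of the Kalman prediction error of $Cx_t$, for disturbance covariance $W$ and noise variance one. In this section, orders of magnitude hide constants that depend on $A$, $C$, $U$, $\theta$, $\kappa$, the controller and the matrix $\bar G$ below.

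\begin{corollary}\label{c:rate}
In the setting of Theorem \ref{t:lti}, let $G=\sigma\bar G$ with $\bar G$ fixed, and let $A$ have spectral radius one. Let $k$ be the size of the largest Jordan block of $A$ on the unit circle. Suppose $\iota(\tau)$ has order $\tau^\alpha$ as $\tau\to0$. Then, as $\sigma\to0$, $s_*$ has order $\sigma^{2/(2+\alpha(2k-1))}$ and $s_{\mathrm{KF}}$ has order $\sigma^{1/(2k)}$.
\end{corollary}

\begin{proof}
Let $s^2$ be the steady-state Kalman prediction variance of $Cx_t$ for noise variance $r$, and let $A_r$ be the corresponding stable error matrix. Put $S(\zeta):=\|C(\zeta\mathbf I-A)^{-1}\bar G\|^2$. On $|\zeta|=1$, the spectral factorization identity \cite{anderson} reads
\[
r+\sigma^2S(\zeta)=(r+s^2)\frac{|\det(\zeta\mathbf I-A_r)|^2}{|\det(\zeta\mathbf I-A)|^2}.
\]
Both determinants have their zeros in the closed unit disc. Jensen's formula therefore gives
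\begin{equation}\label{szego}
\log\Big(1+\frac{s^2}{r}\Big)=\frac1{2\pi}\int_0^{2\pi}\log\Big(1+\frac{\sigma^2}{r}S(e^{\mathrm i\phi})\Big)d\phi .
\end{equation}
At an eigenvalue on the unit circle, the leading Laurent coefficient of the resolvent has a range consisting of eigenvectors. By detectability $C$ annihilates none of them, and $\bar G$ has full row rank. The order of the pole is thus preserved in $C(\zeta\mathbf I-A)^{-1}\bar G$. It follows that the integral in \eqref{szego} has order $(\sigma^2/r)^{1/(2k)}$ as $\sigma^2/r\to0$. Taking $r=1$ gives the order of $s_{\mathrm{KF}}$.

The limit of \eqref{ric} solves the Kalman Riccati equation with $r_*:=R(s_*)\le90$. Monotonicity in $r$ and \eqref{szego} with $r=90$ give $s_*\to0$. Then $s_*^2/r_*=\iota(\sqrt8\,s_*)/64$ has order $s_*^\alpha$, and \eqref{szego} forces $\sigma^2/r_*\to0$. Thus $s_*^\alpha$ has the order of $(\sigma^2s_*^{\alpha-2})^{1/(2k)}$, which is the claim.
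\end{proof}

Suppose the noise is supported on $[-a,a]$ and $f(a)>0$. This covers truncated Gaussian noise and the uniform noise simulated in \cite{yang}. Outside the support, $g(y)\ge f(a)e^{-(|y|-a)^2/(2\tau^2)}$, so $Z(\tau)\ge1+\tau f(a)\sqrt{2\pi}$. With Lemma \ref{l:iota}(ii), this gives $\alpha=1$. By Theorem \ref{t:lti}, the root-mean-square estimation error of Alg. \ref{alg} with $K=1$ has order
\[
\sigma^{2/(2k+1)},
\]
and so does the regulation error under \eqref{iss}. No estimator or controller achieves a smaller order.

Under affine feedback, the Kalman filter is the best affine estimator, and its steady-state output error variance is at least $\theta s_{\mathrm{KF}}^2$. Since $\hat x_t=0$ is an affine estimator, the same bound applies to the output $Cx_t$ under any affine output-feedback controller, including LQG. Linear designs are therefore limited to order $\sigma^{1/(2k)}$. For a random walk the two orders are $\sigma^{2/3}$ and $\sigma^{1/2}$. For a double integrator they are $\sigma^{2/5}$ and $\sigma^{1/4}$. These are filtering counterparts of the boundary-recovery rates in \cite{reiss}.

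\section{Conclusion}

For linear constrained systems under Assumptions \ref{a:con}--\ref{a:solver}, a proximal MHE predicts the output within a constant factor of the optimal nonlinear filter, for every horizon and every iteration number. With hard noise bounds, the gain over linear estimation and control can be polynomial, and one iteration per step secures it. Symmetry of the sensor noise is used essentially in Lemma \ref{l:gain}, and one-sided noise constraints remain open. So do sharp constants and optimality in each separate state direction.

\section{Appendix}

We first record two facts. By \eqref{sys}, $C_tx_t$ equals $o_t^\top\mathbf w$ plus a function of $\mathbf y_{[0,t-1]}$, for a deterministic vector $o_t$. By induction, the variables $o_t^\top\mathbf w+v_t$ generate the same filtration as the $y_t$. Feedback therefore has no effect on the conditional laws of $\mathbf w$, and these laws are log-concave. Since \eqref{ric} is a Kalman covariance recursion,
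\begin{equation}\label{st}
s_t^2=o_t^\top\Big(\mathbf I+\sum_{i<t}o_io_i^\top/r_i\Big)^{-1}o_t .
\end{equation}

The second fact is the inequality of Zamir and Feder \cite{zamir}. Let $\zeta$ have independent components with finite variances and entropies. Let $\zeta^{\mathrm G}$ have independent Gaussian components with the same entropies. For every matrix $F$ of full row rank,
\begin{equation}\label{zf}
H(F\zeta)\ge H(F\zeta^{\mathrm G}).
\end{equation}
Suppose $F$ has $m$ orthonormal rows, so that its squared $m\times m$ minors sum to one. Expand the covariance determinant of $F\zeta^{\mathrm G}$ by the Cauchy--Binet formula and apply Jensen's inequality to the logarithm. This turns \eqref{zf} into
\begin{equation}\label{zf2}
H(F\zeta)\ge\sum_ip_iH(\zeta_i),
\end{equation}
where the $p_i\ge0$ depend only on $F$ and sum to $m$.

Below, $\mathbf y:=\mathbf y_{[0,T-1]}$ and $a_t:=s_t^2/(r_t+s_t^2)$.

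\vspace{4pt}
\noindent\textbf{Proof of Proposition \ref{p:dual}:}
At time $t$, complete the stored multipliers to $(\lambda_0,\dots,\lambda_{t-1})$, giving each discarded multiplier the value it had when it was discarded. Run $\xi_{i+1}=\Gamma_i(\xi_i,\lambda_i)$ from $\xi_0=\bar x_0$. By Step 2 of Alg. \ref{alg}, this sequence passes through the current prior, so it ends at $\xi_t=\hat x_t$. Let $\bar D_t:=\sum_{i<t}\Delta_i(\xi_i,\lambda_i)$.

Step 2 leaves this sum unchanged, and Step 3 adds $\delta_t(\nu_t)$ to it. Step 4 changes only the terms inside the window, whose sum is $D_{t+1}$. Assumption \ref{a:solver} thus gives
\[
\bar D_{t+1}\ge\bar D_t+\delta_t(\nu_t)+\kappa\|\eta_t\|_{P_{t+1}}^2,\qquad\bar D_0=0 .
\]
For the multipliers at time $T$, \eqref{elim} and $\ell_i\le L_i$ give
\begin{multline*}
\Delta_i(\xi_i,\lambda_i)+\|x_{i+1}'-\xi_{i+1}\|_{P_{i+1}}^2\\
\le\|x_i'-\xi_i\|_{P_i}^2+L_i(x_i',w_i').
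\end{multline*}
Summing both inequalities over time proves \eqref{dual}. \hfill$\blacksquare$

\vspace{4pt}
\noindent\textbf{Proof of Proposition \ref{p:mean}:}
Let $\mathbf w^\circ$ be $\mathbf w$ plus an independent standard Gaussian vector. Then $\E[\mathbf w^\circ|\mathbf y]=\bar{\mathbf w}$, and $\log\E e^{q^\top\mathbf w^\circ}\le\|q\|^2$ for every vector $q$. By the Donsker--Varadhan inequality, the relative entropy of the law of $\mathbf w^\circ$ given $\mathbf y$, with respect to its unconditional law, is at least $q^\top\bar{\mathbf w}-\|q\|^2$. Choosing $q=\bar{\mathbf w}/2$ and averaging gives
\begin{equation}\label{dv}
\E\|\bar{\mathbf w}\|^2\le4I(\mathbf w^\circ;\mathbf y).
\end{equation}
Let the $m\le N$ rows of $F$ be an orthonormal basis for the span of the $o_t$ at coarse steps. If $N=0$, the terms with $F$ are absent. The chain rule and data processing give
\[
I(\mathbf w^\circ;\mathbf y)\le I(\mathbf w^\circ;F\mathbf w)+I(\mathbf w;\mathbf y\,|\,F\mathbf w).
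\]
The last term is the sum over $t$ of $H(y_t|F\mathbf w,\mathbf y_{[0,t-1]})-H(v_t)$. Each summand is zero at a coarse step and at most $I_t$ at a fine step.

Given $\mathbf w^\circ$, the components $\omega_i$ of $\mathbf w$ remain independent and log-concave. As their unconditional variances are at most one,
\[
H(\omega_i|\omega_i^\circ)=H(\omega_i)-I(\omega_i;\omega_i^\circ)\ge\tfrac12\log(\pi e\theta).
\]
Applying \eqref{zf2} conditionally and averaging gives $H(F\mathbf w|\mathbf w^\circ)\ge\frac m2\log(\pi e\theta)$. Also $H(F\mathbf w)\le\frac m2\log(2\pi e)$. Hence $I(\mathbf w^\circ;F\mathbf w)\le\frac N2\log(2/\theta)$, and \eqref{dv} proves the claim. \hfill$\blacksquare$

\vspace{4pt}
\noindent\textbf{Proof of Proposition \ref{p:upper}:}
Let $h_t:=-C_te_t$. Then $h_t$ is independent of $v_t$, $\nu_t=v_t+h_t$, and $C_tx_t-\tilde y_t=h_t-z_t(\nu_t)$.

First apply \eqref{dual} to the true trajectory. Its right-hand side is integrable, since $|C_tx_t-\tilde y_t|\le|v_t|+b_t$ and $U(v_t)$ is integrable. As $\delta_t\ge8U(0)$, every $e_t$ is square integrable, and all expectations below are finite.

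Next apply \eqref{dual} to the trajectory $(x',w')$ generated by $\bar{\mathbf w}$ and the actual inputs. The inputs are functions of $\mathbf y$, so this is the conditional mean of the true trajectory. It is feasible by Assumption \ref{a:con}, and $\|x_0'-\bar x_0\|_{P_0}\le\|\bar w_{-1}\|$. The last two terms of \eqref{stage} are convex in $x$, and their data are functions of $\mathbf y$. By conditional Jensen, their expectations at $x_t'$ are at most those at $x_t$. With $\mathcal G_t$ from Lemma \ref{l:gain}, we obtain
\[
\sum_{t<T}\E\,\mathcal G_t(h_t)+\kappa\sum_{t<T}\E\|\eta_t\|_{P_{t+1}}^2\le\E\|\bar{\mathbf w}\|^2 .
\]
Since $H(y_t|\mathbf y_{[0,t-1]})\le H(\nu_t)$, inequality \eqref{gibbs} gives
\[
I_t\le\E\,\Phi_{\tau_t}(h_t)+\iota(\tau_t).
\]
Insert Lemma \ref{l:gain} on the left and Proposition \ref{p:mean} on the right. The terms $4(\E\,\Phi_{\tau_t}(h_t)+\iota(\tau_t))$ cancel, leaving
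\begin{multline*}
\tfrac12J_T+\kappa\sum_{t<T}\E\|\eta_t\|_{P_{t+1}}^2\\
\le11\sum_{t<T,\ t\text{ fine}}\iota(\tau_t)+N\big(9+2\log(2/\theta)\big).
\end{multline*}
At a fine step, $s_t^2/r_t\le1/32$, so $\iota(\tau_t)=64s_t^2/r_t\le66a_t$. At a coarse step, $a_t\ge1/91$. The right-hand side is therefore $\lesssim\sum_ta_t=\Theta_T$. \hfill$\blacksquare$

\vspace{4pt}
\noindent\textbf{Proof of Proposition \ref{p:lower}:}
Let $m_t^2:=\E\operatorname{Var}(C_tx_t|\mathbf y_{[0,t-1]})$ and $q_t:=m_t/s_t$, so that $J_T^\star=\sum_ta_tq_t^2$. The conditional law of $C_tx_t$ is log-concave \cite{prekopa}, so Lemma \ref{l:info} applies conditionally. Both of its bounds are concave in $\tau^2$, and averaging gives
\begin{equation}\label{It}
I_t\lesssim\iota(m_t),\qquad I_t\le\tfrac12\log\big(\pi e(1+m_t^2)\big).
\end{equation}

Introduce auxiliary measurements $y_t^\circ:=o_t^\top\mathbf w+\sqrt{r_t}\,\gamma_t$, with independent standard Gaussian $\gamma_t$. Applying \eqref{zf} to $(\mathbf w,\gamma)$ gives
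\begin{align*}
I(\mathbf w;\mathbf y^\circ)&\ge\tfrac12\log\det\Big(\mathbf I+\theta\sum_{t<T}o_to_t^\top/r_t\Big)\\
&\ge\tfrac12\sum_{t<T}\log(1+\theta s_t^2/r_t).
\end{align*}
The last step adds the rank-one terms one at a time and uses \eqref{st} and $\theta\le1$.

On the other hand, $o_t^\top\mathbf w$ can be estimated from $\mathbf y$ with mean-square error at most $\min(m_t^2,1)$, by using either its prediction or its measurement. Therefore
\begin{align*}
I(\mathbf w;\mathbf y^\circ)&\le I(\mathbf w;\mathbf y)+I(\mathbf w;\mathbf y^\circ|\mathbf y)\\
&\le\sum_{t<T}\Big(I_t+\frac{\min(m_t^2,1)}{2r_t}\Big).
\end{align*}
Hence $\sum_{t<T}Q_t\le0$, where
\[
Q_t:=\tfrac12\log\Big(1+\frac{\theta s_t^2}{r_t}\Big)-I_t-\frac{\min(m_t^2,1)}{2r_t}.
\]
It now suffices to find $c,c'>0$, depending only on $\theta$, such that
\begin{equation}\label{Q}
Q_t\ge a_t(c-c'q_t^2).
\end{equation}

\noindent\textbf{Case 1: large $s_t$.} For $s_t>1$, the second bound in \eqref{It} and $35\le r_t\le90$ give
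\[
Q_t\ge-\tfrac12\log(s_t^{-2}+q_t^2)-c_\theta,
\]
with $c_\theta>0$ depending only on $\theta$. Let $\Lambda:=e^{2c_\theta+2}$. Since $-\log x\ge\log\Lambda+1-\Lambda x$, we get $Q_t\ge1-\Lambda q_t^2/2$ whenever $s_t^2\ge\Lambda$. As $1/91\le a_t\le1$, this proves \eqref{Q} for $s_t^2\ge\Lambda$.

\noindent\textbf{Case 2: $s_t^2<\Lambda$.} By \eqref{R} and Lemma \ref{l:iota},
\[
a_t\asymp s_t^2/r_t\asymp\iota(s_t)\asymp Z(s_t)-1\lesssim1 .
\]
The first term of $Q_t$ is thus $\gtrsim a_t$, and $\min(m_t^2,1)/r_t\lesssim a_tq_t^2$. By \eqref{It} and Lemma \ref{l:iota}(i), $I_t\lesssim a_t(q_t+q_t^2)$. Using $q_t\le\epsilon+q_t^2/\epsilon$, with $\epsilon$ small enough in terms of $\theta$, gives \eqref{Q}. \hfill$\blacksquare$

\vspace{4pt}
\noindent\textbf{Proof of Theorem \ref{t:lti}:}
Write \eqref{ric} as $\Sigma_{t+1}=\Psi(\Sigma_t)$. Since $R$ is continuous and nondecreasing, $\Psi$ is continuous and order preserving. Its iterates from $W$ increase. They are dominated by the Kalman recursion with noise variance $90$, which is bounded by detectability. Hence they converge to a fixed point $\Sigma_*\succeq W$.

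Since $R(s)/s^2$ is nonincreasing, $\Psi(p\Sigma_*)\preceq p\Sigma_*-(p-1)W$ for $p\ge1$, and the reverse inequality holds for $0<p\le1$. Choose $\epsilon\in(0,1)$ with $\epsilon\Sigma_*\preceq W$. A bound $p^-\Sigma_*\preceq\Sigma_t\preceq p^+\Sigma_*$ with $p^-\le1\le p^+$ then passes to $\Sigma_{t+1}$, with $p^\pm-1$ multiplied by $1-\epsilon$. Thus $\Sigma_t\to\Sigma_*$.

(i) The weights in $J_T$ converge to a positive limit, so the claim follows from Theorem \ref{t:main}.

(ii) The disturbance $w_{t-1}$ is independent of $x_{t-1}$ and $\mathbf y_{[0,t-1]}$. Every estimator therefore has $\E\|e_t\|^2\ge\theta\operatorname{tr}W$ for $t\ge1$. Together with (i), this gives the lower bound.

For the upper bound, choose $L$ such that $A_L:=A-LC$ is Schur stable, and choose $p>0$ such that $\sqrt{1+p}\,A_L$ is Schur stable. From $\Sigma_*\preceq A\Sigma_*A^\top+W$ we get
\[
\Sigma_*\preceq(1+p)A_L\Sigma_*A_L^\top+(1+1/p)s_*^2LL^\top+W .
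\]
Iterating shows that $\|\Sigma_*\|$ is at most $\mathcal E$ times a constant that depends only on $(A,C)$. By \eqref{update},
\[
e_{t+1}=A_Le_t+LCe_t+A\Sigma_tC^\top d_t/s_t^2+\eta_t-Gw_t .
\]
We bound the four inputs of this stable system. The term $LCe_t$ is bounded by (i), and $\E\|Gw_t\|^2\le\operatorname{tr}W$. Since $\|\Sigma_tC^\top\|^2\le\|\Sigma_t\|s_t^2$, Lemma \ref{l:gain} and (i) give
\[
\avu\E\|\Sigma_tC^\top d_t/s_t^2\|^2\lesssim\|\Sigma_*\| .
\]
Finally, Proposition \ref{p:upper} and $\Theta_T\le T$ give $\avu\E\|\eta_t\|^2\lesssim\|\Sigma_*\|/\kappa$. The finite $\ell_2$ gain of the system yields the upper bound.

(iii) The lower bound is that of (ii) for the estimator $\hat x_t=0$. Its proof uses only Assumptions \ref{a:w} and \ref{a:v}, so it holds for every feedback law. The upper bound follows from (ii), \eqref{iss} and Young's convolution inequality. \hfill$\blacksquare$

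\end{document}
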